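# Estimating Quantiles from a Stream and Its Unsorted History

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An optimal streaming sketch answers quantile queries with rank error εN using Θ(1/ε) words. In a data stream warehouse, the stream is also archived. We ask whether a few reads of the archive can replace most of the sketch when the archive is a plain log, which is never sorted, indexed on disk, or read during updates.

We show that they can. Given a bound N on the stream length and any 2 ≤ L ≤ ε^{-1/2}, our one-pass, comparison-based method uses O(1/(εL)) words. On any fixed stream, it answers any fixed query with error εN and probability at least 7/8, after reading O(L⁸ log¹³ L) elements. The number of reads depends on neither N nor ε.

We also prove lower bounds for summaries of 1/(εL) bits, when L lies between a large constant and εN. Every method needs Ω(L²) reads, and every deterministic one-pass method needs Ω(εNL). The best exponent, between 2 and 8, remains open.

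## 1 Introduction

For a set D drawn from a totally ordered universe, let rank(v, D) count the elements of D that are at most v.

**DEFINITION 1.** *A rank query specifies v, and an answer with error Δ is a number within Δ of rank(v, D). A quantile query specifies an integer 1 ≤ r ≤ |D|, and an answer with error Δ is an element of D whose rank is within Δ of r.*

Singh, Srivastava and Tirthapura [18] study these queries when a stream is both sketched in memory and archived on disk. They sort each batch and repeatedly merge the sorted partitions. A modest number of disk accesses then gives far better accuracy than the memory alone allows. They set aside the option of leaving the history unsorted, on the grounds that queries would have to scan it.

There is a good reason to expect an unsorted history to be of little use. A sketch of M words narrows the answer to about N/M candidates, which may lie anywhere in the log. A random read finds a candidate with probability about 1/M, and the sketch has room for only a few pointers per range of candidates. This suggests that far fewer than M reads achieve nothing. Our question is whether that is true:

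> Can the memory of an optimal sketch be divided by L, at the same accuracy, using a number of reads of the unsorted history that depends only on L?

The answer is yes for randomized methods and no for deterministic ones.

### 1.1 Problem

Elements x₁, x₂, … arrive one at a time and are appended to a log. An upper bound N on their number is known. We break ties by position, so all elements are distinct. Let 𝒯 be the data so far, and write rank(v) for rank(v, 𝒯).

A *one-pass* method updates its memory as each element arrives. It writes nothing else to disk and does not read the log during updates. A query may arrive at any time and may make adaptive *probes*, each returning x_i for a chosen position i. The required error is εN.

The stream and the query are fixed independently of the method's random choices. A word holds one element or O(log(N/ε)) bits. Logarithms are to base 2.

### 1.2 Contributions

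- For 2 ≤ L ≤ ε^{-1/2}, we give a randomized one-pass method with O(1/(εL)) words and O(L⁸ log¹³ L) probes per query (Theorem 1). Thus any constant factor of memory can be saved with a constant number of probes. Memory and probes can also both be Õ(ε^{-8/9}).

- With the same order of memory, we answer rank queries over any window of the stream, with error εN and L⁸ polylog(1/ε) probes (Corollary 1).

- A polynomial dependence on L is necessary for summaries of 1/(εL) bits. If L is between a large constant and εN, then Ω(L²) probes are needed, even when the summary is computed offline (Theorem 2).

- Randomization is necessary. If L ≥ 64 and εN ≥ 1, a deterministic one-pass method with 1/(εL) bits needs Ω(εNL) probes (Theorem 3).

The results are theoretical. Our constants and exponent are large, and we make no claim of practical speed.

### 1.3 Related Work

The deterministic sketch of Greenwald and Khanna [7] uses O(ε⁻¹ log(εN)) words, which is optimal among deterministic comparison-based sketches [3]. Karnin, Lang and Liberty [11] achieve the optimal O(1/ε) words with constant failure probability. Gupta, Singhal and Wu [8] achieve O(1/ε) words deterministically for integers. These sketches have no access to past data. Munro and Paterson [14] reduce memory through complete extra passes, and the method of [18] relies on sorting and merging.

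A small summary accompanied by read-only data is called a systematic data structure [6]. The closest result to ours is by Aronov, Cardinal, Dallant and Iacono [1]. They use function inversion [9, 5] to support exact ranking and selection with Õ(N/t) words and Õ(t⁴) query time, after offline preprocessing.

Dinur, Golovnev, Yan and Zhu [4] report all preimages of a value, using a construction similar to rainbow tables [17]. For a t-to-one function and compression ratio t, their query bound is Õ(t³). Related refinements appear in [2, 12, 15]. Our Lemma 2 is a version of this known tool. We prove it because we need its overhead to depend on t alone.

These indexes do not answer our question by themselves. On the whole log, their cost grows with N. On a standard sample of size ε⁻², fitting into 1/ε words requires t ≥ 1/ε. The resulting query bound is worse than reading the sample.

The other known idea we use is to reduce sampling variance with precomputed aggregates, as in AQP++ [16] and PASS [13]. Those systems store their samples. Our contribution is to maintain such a correction in one pass, for any arrival order, over a sample that is only poly(L) times larger than memory. A sample that small can be discarded and recovered by inversion at a cost depending only on L.

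## 2 Approach

There are two simple solutions. A pure sketch makes no probes and uses Θ(1/ε) words. Pure sampling keeps no summary and makes Θ(ε⁻²) probes. Our goal is to use less memory than the first while making a number of probes that is independent of ε.

**Intuition.** We designate Mt positions of the log as samples, using a short random seed. A range containing N/M elements then holds about t samples. Counting them estimates the size of any part of the range to within about N/(M√t). This improves on an M-word sketch by a factor of √t, if we can solve two problems.

First, we must find the samples near a given value without storing their values or their order. Section 2.1 does this with chains of probes. Second, the sampling error accumulated *below* the range is much too large. Section 2.2 measures this error as the data arrives and records it at a small set of pivots, so that a query can subtract it.

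Fix powers of two M, t ≥ 4. Let w be the smallest power of two with Mtw ≥ N, allowing w = 1. Divide the positions into consecutive *groups* of w, and the groups into consecutive *partitions* of M. There are t partitions. They are only ranges of positions, and no data is moved.

| Symbol | Meaning |
|---|---|
| P_p | The elements of partition p |
| ℋ, ℛ | The union of the complete partitions, and the unfinished partition |
| Y, Y_p | All samples so far, and the samples of P_p |
| F_p, F_ℛ | Sketch estimates of rank in P_p and in ℛ |
| σ | w√(t(log t + 4)) if w ≥ 2, and 0 if w = 1 |

*Table 1: Summary of notation*

The sample of group j is the element at offset h(j), where the values h(j) are uniform and pairwise independent. All our hash functions are truncated random affine maps over a binary field and occupy O(1) words. Hence any sample can be read with one probe, given its group number.

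**LEMMA 1.** *For any set E ⊆ 𝒯 fixed independently of h, the variable w|Y ∩ E| has mean |E| and variance at most (w − 1)|E|.*

PROOF. A group containing e elements of E contributes w with probability e/w, and 0 otherwise. This has mean e and variance e(w − e) ≤ e(w − 1). The variances add by pairwise independence. ∎

### 2.1 Processing Historical Data

The samples of ℛ are held in memory. When the partition is complete, we replace them with an index.

Consider an array y₁, …, y_ℓ whose entries can each be read with one probe, where ℓ ≥ t² is a power of two. Divide its sorted order into ℓ/t consecutive *cells* of t elements, and store the largest element of each cell. We can then compute cell(i), the number of the cell containing y_i, with one probe.

A *table* consists of ℓ/t chains and t hash functions

g₁, …, g_t : {0, …, 4t − 1} × {1, …, ℓ/t} → {1, …, ℓ}.

Each function is pairwise independent, and the functions are chosen independently. Chain c, for 1 ≤ c ≤ ℓ/t, has *color* τ = c mod 4t and starts at b₀ = c. At step s = 1, …, t it sets

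i_s = g_s(τ, b_{s−1}),  b_s = cell(i_s).

A chain is *clean* if no other chain of its color has the same final cell b_t. Two chains of one color that share a cell at some step agree from then on, so this never happens to a clean chain.

The table stores only the hash functions and a dictionary mapping (τ, b_t) to c for each clean chain c. An index i is *covered* if a clean chain visits it. We build 3 log(2t) independent tables, and explicitly list the elements whose indices none of them covers.

**Algorithm 1: ReportCell(b)**

```
for each table, each color τ, and each s = 1, ..., t:
    set b_s = b and follow the chain rule with color τ to step t
    if the dictionary maps (τ, b_t) to a chain c:
        replay chain c from its start to step s, reaching index i
        if cell(i) = b, collect y_i
collect the listed elements that belong to cell b
return the set of collected elements
```

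**LEMMA 2.** *The index can be built in O(ℓ) words of workspace so that it occupies O((ℓ/t) log t) words. Algorithm 1 always returns exactly the elements of cell b, using O(t³ log t) probes and O(t) further words.*

PROOF. Suppose a clean chain c of color τ visits an index of cell b at step s. The iteration for (τ, s) follows the remainder of that chain, finds c, and recovers the index by replaying it. All other elements of the cell are listed. Each iteration makes at most t probes, so each table costs at most 4t³ probes.

It remains to bound the list. Fix an index i and one table. Let B_{c,s} be the event that chain c is clean and visits i at step s. There are ℓ such events. Given g₁, …, g_{s−1}, the index visited by any chain at step s is uniform. Moreover, two chains with different pairs (τ, b_{s−1}) visit independent indices.

Say that two chains of the same color *merge* at step s′ if their cells differ at step s′ − 1 and agree at step s′. For any other chain c′ with the color of c, and any s′,

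Pr[c visits i at step s, and c merges with c′ at step s′] ≤ (1/ℓ)(t/ℓ).

If s′ ≠ s, this follows by exposing the hash functions in order, since two independent indices share a cell with probability t/ℓ. If s′ = s, the event requires one of two independent indices to equal i and the other to lie in cell(i).

At most ℓ/(4t²) other chains have the color of c, and there are t choices of s′. Therefore

Pr[B_{c,s}] ≥ 1/ℓ − (ℓ/(4t²)) · t · (t/ℓ²) = 3/(4ℓ).

Any two distinct events B_{c,s} and B_{c′,s′} hold together with probability at most 1/ℓ². For s ≠ s′, expose the hash functions in order again. For s = s′, cleanliness forces the two arguments of g_s to differ. By inclusion–exclusion, the table covers i with probability at least

ℓ · 3/(4ℓ) − (ℓ²/2) · (1/ℓ²) = 1/4.

All tables miss i with probability at most (3/4)^{3 log(2t)} ≤ 1/(2t). By Markov's inequality, the list has at most ℓ/t entries with probability at least 1/2. The array is in memory during construction, so we redraw the hash functions until this holds. Each table takes O(ℓ/t + t) = O(ℓ/t) words. ∎

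If M ≥ t², we apply Lemma 2 to every Y_p, with ℓ = M. If M < t², we build no index, because there are fewer than t³ samples altogether.

**LEMMA 3.** *Using O(t⁴ log t) probes and O(M) words of workspace, we can compute rank(v, Y ∩ ℋ) exactly. Within the same bounds, for any k ≤ 34t, we can find the kth smallest sample above v or determine that it does not exist.*

PROOF. Suppose M ≥ t². In each complete partition, find the first cell whose largest element exceeds v. If there is none, all its samples are at most v. Otherwise, reporting that cell determines rank(v, Y_p).

The k smallest samples of the partition above v lie in that cell and the next 34. We report these cells in every partition, include the samples of ℛ, and retain the k smallest candidates as we go. This takes O(t) calls to Algorithm 1.

If M < t², one scan of the samples computes the rank. For the second task, use ⌈k/M⌉ scans, each extracting the next M samples in sorted order. This costs at most 34t² + Mt = O(t³) probes. ∎

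### 2.2 Processing Streaming Data

We use the compactor sketch of Karnin, Lang and Liberty [11]. We include the proof of the form we need.

**LEMMA 4.** *Let W be a power of two. On a stream of at most MW elements, we can maintain O(M) distinct stream elements, each with a weight at most W, with the following property. At any fixed time and for any fixed v, the total weight F(v) of stored elements at most v has mean equal to the rank of v and variance at most 9W²/4. If W = 1, it is exact.*

PROOF. Let J = log min(W, M). From each run of W/2^J positions, take the element at an independent uniform offset and put it in buffer J. Elements of buffer j have weight W/2^j.

For j ≥ 1, buffer j has capacity M/2^{⌊j/2⌋}, which is even. When it fills, we sort it and toss a coin. Either its odd-ranked or its even-ranked elements move to buffer j − 1, and the rest are discarded. Buffer 0 receives at most M elements, and the other capacities sum to at most 3M.

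The initial selection is unbiased. It is exact if W ≤ M. Otherwise there are at most M² runs, so its variance is at most M²(W/M)²/4 = W²/4.

Given all earlier choices, compacting buffer j either leaves F(v) unchanged or changes it by ±W/2^j with a fair sign. This buffer is compacted at most 2^{j+⌊j/2⌋} times. The compactions therefore add no bias, and add variance at most W² Σ_{j≥1} 2^{−⌈j/2⌉} = 2W². ∎

We run this sketch on each partition, with W = w and independent coins. Its estimate is F_ℛ while the partition is unfinished and F_p on completion. We cannot keep all t sketches. Instead, we keep the difference between their estimates and the sample's estimates, at a few pivots.

**The correction tree.** Place the t partitions at the leaves of a complete binary tree, with the leaves at level 0. A node u at level k spans M runs of 2^k w positions. Choose one uniform position from each run, independently of all other random choices. The elements at these positions are the *pivots* of u. Let ⌊v⌋_u be the largest pivot of u that is at most v, or −∞ if there is none.

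When u is complete, we compute a correction d_u(z) for each of its pivots z. For a leaf p, and for a node u with children u′ and u″, the corrections are

d_p(z) = F_p(z) − w · rank(z, Y_p),  (1)

d_u(z) = d_{u′}(⌊z⌋_{u′}) + d_{u″}(⌊z⌋_{u″}).  (2)

We set d_u(−∞) = 0.

**Algorithm 2: Update(x)**

```
insert x into the sketch of the current partition
keep x as a sample or as a pivot if its position was so chosen
if x completes partition p:
    compute d_p by (1)
    if M ≥ t², build the index of Y_p
    discard the sketch F_p and the samples Y_p
    for each ancestor u that is now complete, from the bottom up:
        compute d_u by (2)
        discard the pivots and corrections of its children
```

A complete node that still has its corrections is *live*. The live nodes cover ℋ disjointly, and there is at most one on each level.

We also keep the maximum element of 𝒯, and one further sketch F* of the entire stream. It uses Lemma 4 with W = tw and its own independent coins.

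### 2.3 Answering a Query

Write x_(j) for the element of rank j in 𝒯.

#### 2.3.1 Quick Response

Given r, the sketch F* finds a point slightly below x_(r) without any probes. Define the *anchor* a to be the largest element stored in this sketch with F*(a) ≤ r − 10tw, or −∞ if there is none.

**LEMMA 5.** *With probability at least 19/20, we have r − 21tw ≤ rank(a) < r.*

PROOF. Let j = r − 21tw. By Chebyshev's inequality, with probability at least 1 − 2(9/400), the error of F* is less than 10tw at x_(r), and also at x_(j) if j ≥ 1. Assume this holds.

Then F*(x_(r)) > r − 10tw, so a < x_(r). If j < 1, the lower bound is immediate. Otherwise F*(x_(j)) < r − 11tw < F*(x_(r)), so there is a next stored element after x_(j). Its weight is at most tw, so its estimated rank is below r − 10tw. Hence a > x_(j). ∎

#### 2.3.2 Accurate Response

We answer a rank query for v with

R(v) = w · rank(v, Y ∩ ℋ) + Σ_{u live} d_u(⌊v⌋_u) + F_ℛ(v).  (3)

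The first term is computed by Lemma 3. The others are available in memory.

**LEMMA 6.** *For every fixed v, E[(R(v) − rank(v))²] ≤ σ².*

PROOF. For the analysis, hand the value v to each live node. A node u that receives v_u hands ⌊v_u⌋_u to its children. For a complete partition p, let z_p = ⌊v_p⌋_p. These values depend only on the pivots, and z_p ≤ v. Expanding (2) and (1) gives

Σ_{u live} d_u(⌊v⌋_u) = Σ_p (F_p(z_p) − w · rank(z_p, Y_p)).

Let E be the union of the sets P_p ∩ (z_p, v] over the complete partitions. Substituting in (3),

R(v) − rank(v) = Σ_p (F_p(z_p) − rank(z_p, P_p)) + (F_ℛ(v) − rank(v, ℛ)) + (w|Y ∩ E| − |E|).

If w = 1, every term vanishes. Otherwise, condition on all pivots. The terms are then independent with mean zero, and they involve at most t nonempty sketches. By Lemmas 1 and 4, the conditional second moment is at most 9tw²/4 + w|E|.

We next bound the expectation of |E|. Along the path from a live node to p, the intervals (⌊v_u⌋_u, v_u] tile (z_p, v]. Thus |E| = Σ_u e_u, summed over all complete nodes, where e_u counts the elements spanned by u that lie in (⌊v_u⌋_u, v_u].

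Fix u at level k, and put λ = 2^k w. The value v_u is independent of the pivots of u, so we may condition on it. The event e_u ≥ j requires that u has j elements at most v_u, and that none of the j largest such elements is a pivot. If j_i of these lie in run i, this has probability

∏_i (1 − j_i/λ) ≤ exp(−j/λ).

Summing over j ≥ 1 shows that e_u has mean at most λ. Level k has t/2^k nodes, so each level contributes at most tw. The mean of |E| is therefore at most (log t + 1)tw. The second moment is at most (log t + 13/4)tw² ≤ σ². ∎

For a quantile query, we estimate the rank of the anchor and then count samples upward from it.

**Algorithm 3: Quantile(r)**

```
compute the anchor a and the estimate R(a), where R(−∞) = 0
if R(a) ≥ r, return a
k ← ⌈(r − R(a))/w⌉
if k ≤ 34t and at least k samples exceed a:
    return the kth smallest sample above a
return the maximum element
```

**LEMMA 7.** *With probability at least 7/8, Algorithm 3 has error at most Δ = ⌈30σ⌉. Moreover, Δ ≤ 31σ.*

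PROOF. Condition on an anchor satisfying Lemma 5. This does not affect the other random choices. If w = 1, then R(a) is exact, every element is a sample, and k ≤ 21t. The algorithm returns x_(r).

Suppose w ≥ 2. Then σ² ≥ 6tw² ≥ 24w², so Δ ≤ 31σ. For v ≥ a, define the nondecreasing function

G(v) = R(a) + w|Y ∩ (a, v]|.

If rank(v) ≤ r + Δ, the interval (a, v] contains at most 21tw + Δ elements. By Lemma 1, the second term of G(v) has variance at most 21tw² + 31σw ≤ 10σ². Together with Lemma 6, this bounds the root mean square of G(v) − rank(v) by (1 + √10)σ < 5σ.

By Chebyshev's inequality, the following statements fail with probabilities at most 1/100, 1/36 and 1/36, respectively.

1. |R(a) − rank(a)| ≤ 10σ.
2. If x_(r+Δ) exists, then G(x_(r+Δ)) ≥ r.
3. If x_(r−Δ−1) exists and is at least a, then G(x_(r−Δ−1)) < r.

Since t ≥ 4, we have σ/w ≤ t√(3/2). Statement 1 therefore gives k ≤ 21t + 10σ/w + 1 ≤ 34t. The algorithm then returns the least v ≥ a with G(v) ≥ r, or the maximum element if there is none.

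Statement 2 shows that the returned rank is at most r + Δ. Statement 3, together with the fact that the output is at least a, shows that it is at least r − Δ. The total failure probability is at most 1/20 + 1/100 + 2/36 < 1/8. ∎

### 2.4 Performance

**LEMMA 8.** *The method uses O(M log t) words at all times, including during updates and queries.*

PROOF. There are at most t indexes, each of O((M/t) log t) words. Each level of the correction tree holds O(1) nodes at a time, each of O(M) words. The two sketches, the current samples and the workspace take O(M) words. ∎

**THEOREM 1.** *Let N, ε ∈ (0, 1) and 2 ≤ L ≤ ε^{-1/2} be given. There is a randomized, comparison-based, one-pass method using O(1/(εL)) words with the following guarantee. For any fixed stream of at most N elements and any fixed rank or quantile query, it makes O(L⁸ log¹³ L) probes and has error at most εN with probability at least 7/8. Its rank estimates have root mean square error at most εN/30.*

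PROOF. Choose the smallest powers of two M, t ≥ 4 satisfying

M ≥ 1/(εL log L),  t/(log t + 4) ≥ (62 L log L)².

Since 1/(εL) ≥ L, we have M = O(1/(εL log L)). Also t = O(L² log³ L). Lemma 8 gives the memory bound, and Lemma 3 gives O(t⁴ log t) = O(L⁸ log¹³ L) probes.

If w = 1, then σ = 0. Otherwise w < 2N/(Mt), and

31σ ≤ (62N/M) √((log t + 4)/t) ≤ N/(ML log L) ≤ εN.

The accuracy claims follow from Lemmas 6 and 7 and Chebyshev's inequality. Only group numbers, colors and cell numbers are hashed, so the method is comparison-based. ∎

For example, L = ε^{-1/9} gives O(ε^{-8/9}) words and Õ(ε^{-8/9}) probes. The stored and the probed elements together are then polynomially fewer than an optimal sketch must store.

For a warehouse as in [18], with at most T batches of at most m elements, apply the theorem with ε/T in place of ε. For 2 ≤ L ≤ √(T/ε), this gives the fixed error εm with O(T/(εL)) words. The number of probes is independent of m and T, and the warehouse is never sorted or merged.

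**Offline construction.** If all samples may be held in memory during construction, we can apply Lemma 2 once, with ℓ = Mt and dummy entries as padding. The final summary has the same size, and a query takes O(t³ log t) = O(L⁶ log¹⁰ L) probes. When M < t, scanning as in Lemma 3 already meets this bound.

**Queries over windows.** The windows in [18] must align with partition boundaries. Ours may be arbitrary.

**COROLLARY 1.** *Under the assumptions of Theorem 1, O(1/(εL)) words suffice to answer a rank query restricted to any fixed interval of positions. The error is at most εN with probability at least 7/8, using L⁸ polylog(1/ε) probes.*

PROOF. Let H = 2 + ⌈log(1/ε)⌉, Δ′ = εN/H and L′ = LH². Let λ be the smallest power of two that is at least max(1, Δ′L′²). Apply Theorem 1, with absolute error Δ′ and parameter L′, to every dyadic interval of positions in [1, N] of length at least λ. There are at most H lengths, and each takes O(N/(Δ′L′)) = O(1/(εLH)) words in total.

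A window splits into at most 2H such intervals and fewer than 2λ leftover positions. The intervals contribute root mean square error at most 2HΔ′/30 = εN/15. If λ = 1, nothing is left over. Otherwise λ < 2Δ′L′², and ⌈900L′⁴⌉ uniform probes estimate the leftover contribution with root mean square error at most λ/(30L′²) ≤ εN/15. Chebyshev's inequality completes the proof. ∎

## 3 Lower Bounds

In this section memory is measured in bits, and methods need not be comparison-based. For elements of O(log N) bits and ε ≥ 1/N, converting Theorem 1 to bits replaces L by O(L log N).

### 3.1 Hard Inputs

We encode sums of bits as ranks, in the spirit of lower bounds for distributed summaries [10]. Fix positive integers K, t and w, chosen afresh for this section, and a matrix X ∈ {0,1}^{t×K}.

Divide the universe into K consecutive regions. Each has a low part, a middle part of 3tw values, and a high part. The stream consists of t sorted batches. For each region j, batch p contains its own share of 3w middle values and w further values reserved for (p, j). These further values are low if X_{p,j} = 1 and high otherwise.

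The stream has 4Ktw elements, and the content of each position depends on only one bit of X. Put s_j = Σ_p X_{p,j}. *Query j* is either the rank query for the first middle value of region j, or the quantile query for r = 4(j − 1)tw + 2tw. The bounds hold for either choice.

**LEMMA 9.** *If Δ < tw, any fixed answer to query j has error at most Δ for at most 2Δ/w + 1 values of s_j.*

PROOF. The ith middle value of region j has rank 4(j − 1)tw + ws_j + i. This proves the claim for rank queries, and for quantile answers in that middle part. Every other element has rank at most r − tw or at least r + tw. ∎

### 3.2 Randomized Methods

The proof guesses the summary and applies a direct product bound, a standard way to handle help bits [19].

**THEOREM 2.** *Let S ≥ 1 and L = 1/(εS), and suppose 2²⁵ ≤ L ≤ εN. Consider an S-bit summary computed arbitrarily from a log of at most N elements, with free shared randomness. If every rank query, or every quantile query, is answered with error εN and probability at least 3/4, then some query requires Ω(L²) probes in the worst case.*

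PROOF. Take K = S + 2, t = ⌊L²/2³¹⌋, w = ⌊N/(4Kt)⌋ and Δ = εN. Then t ≥ 2¹⁹. Since K ≤ 3S, we have N/(4Kt) ≥ L²/(12t) ≥ 1, and so w ≥ N/(24St). Thus 2Δ/w ≤ 48t/L. In particular Δ < tw, and

(2Δ/w + 1)√(2/t) ≤ 48 · 2⁻¹⁵ + 2⁻⁹ ≤ 2⁻⁸.  (4)

Suppose every query makes at most t/8 probes. Choose X uniformly, and fix the method's randomness so that the expected number of correct answers to queries 1, …, K is at least 3K/4. With probability at least 1/2, at least K/2 answers are correct.

Consequently, there is one fixed S-bit string which, used as the summary for every X, yields at least K/2 correct answers with probability at least 2^{−S−1}. Run all K queries with this string, stopping any query that tries to exceed its budget. This is a decision tree that reads at most Kt/8 bits of X.

Condition on a leaf. The answers are now fixed, and the unread bits are independent and uniform. At most K/4 columns have had more than t/2 bits read. In every other column, s_j takes any particular value with probability at most √(2/t). By Lemma 9 and (4), the answers for these columns are correct independently, each with probability at most 2⁻⁸.

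Obtaining K/2 correct answers requires at least K/4 from these columns. This has probability at most 2^K · 2^{−8K/4} = 2^{−S−2}, a contradiction. ∎

### 3.3 Deterministic Methods

**THEOREM 3.** *Suppose εN ≥ 1 and 1 ≤ S ≤ 1/(64ε). A deterministic one-pass method with S bits of memory that answers rank or quantile queries with error εN requires at least N/(42S) probes in the worst case.*

PROOF. Take K = 2S, w = 1 and t = ⌊N/(8S)⌋. Since N/S ≥ 64, we have t ≥ N/(9S). Also Δ = εN ≤ N/(64S) < t.

Let z₀ be the initial memory state. Given z_{p−1}, let z_p be a state reached by the largest number of the 2^K possible batches p. Let A_p be the set of rows of X that lead from z_{p−1} to z_p. Then |A_p| ≥ 2^{K−S} = 2^{K/2}, so at least K/2 coordinates are nonconstant on A_p. By averaging, some coordinate j is nonconstant on at least t/2 of the sets A_p.

Choose row p from A_p for every p, taking X_{p,j} = 0 whenever coordinate j is nonconstant. Suppose query j makes q probes on this input. At least t/2 − q of these batches are not probed. Replace their rows, one at a time, with rows from the same sets A_p that have X_{p,j} = 1.

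Neither the final memory state nor any probe result changes. Hence one answer is correct for at least t/2 − q + 1 values of s_j. Lemma 9 gives

q ≥ t/2 − 2Δ ≥ N/(18S) − N/(32S) ≥ N/(42S). ∎

## 4 Conclusion

An unsorted log can take over most of the work of a randomized quantile sketch. A factor L of memory can be exchanged for poly(L) reads, however long the history is. For deterministic one-pass methods with at most 1/(64ε) bits, the reads must instead grow linearly with the history. This supports the decision in [18] to sort the data when seeking a deterministic guarantee.

We have not determined the best exponent of L. Up to logarithmic factors, it lies between 2 and 8 for one-pass methods, and between 2 and 6 offline. Part of this gap meets a known difficulty. When εN < 1 the answers are exact, and binary search with quantile queries inverts the function i ↦ x_i. An exponent below 3 for all ε would therefore improve polynomially on the probe bound of Fiat and Naor [5]. A more approachable question is whether one pass can match the offline exponent 6.
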